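# A short proof of the spectral limit theorems for the high-dimensional spot volatility matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Liu and Zhou (2025) stated two limit theorems for the realized spot volatility matrix: a Marčenko–Pastur law and a central limit theorem for linear spectral statistics. We reduce both to Gaussian samples with one lemma, proved by a differentiation and the Itô isometry. This gives a short proof of the first theorem that quotes no result of random matrix theory and needs weaker hypotheses. The second theorem is false under its stated growth condition, as a deterministic example shows. We prove its full conclusion under a corrected condition, and we show that the growth conditions of both our theorems are sharp.

*Keywords:* spot volatility matrix, high-frequency data, Marčenko–Pastur equation, linear spectral statistics.

## 1. Introduction

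When the dimension is proportional to the sample size, the spectrum of a sample covariance matrix no longer approximates that of the population. For i.i.d. observations, its limit is described by the Marčenko–Pastur equation (Marčenko and Pastur (1967), Silverstein (1995)), and its fluctuations by the central limit theorem of Bai and Silverstein (2004).

High-frequency returns are not i.i.d., because volatility is random and changes over time. For the integrated volatility matrix this changes the limit itself, as Zheng and Li (2011) showed. Heinrich and Podolskij (2014) computed moments of such limits, and Yang et al. (2021) studied fluctuations after self-normalization. Liu, Liu, Liu and Zhou (2025), cited below as LLLZ, turned to the spot volatility matrix. They observed that volatility can be frozen over a short window, so that the i.i.d. limits should reappear. Their Theorem 1 gives the limiting spectral distribution, and their Theorem 2 is the central limit theorem. We know of no other proofs of these statements.

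The first proof in LLLZ combines Silverstein's theorem with the Lévy-distance inequality of Bai (1999, Lemma 2.7). It needs moment bounds for both the freezing error and the data. The second proof uses a separate singular-value inequality (Bai and Silverstein (2010, Theorem A.37)) and a bound on the norm of the estimator.

In this paper, we keep the freezing idea and replace these comparisons by one observation: for suitable $f$, the gradient of $Y\mapsto\operatorname{tr}f(YY^{\mathsf T})$ is bounded, however large $Y$ is. Only the freezing error then has to be estimated, and no eigenvalue perturbation inequality is needed. Write $p$ for the dimension, $q$ for the number of Brownian motions, $n$ for the sampling frequency and $\gamma$ for the smoothness of volatility. The results are as follows.

1. Theorem 1 of LLLZ is proved in full. Its conditions $q/n\to0$ and $q(p/n)^\gamma\to0$ are relaxed to $q(p/n)^{2\gamma}\to0$. We include the short Gaussian computation, so Silverstein's theorem is not needed either.
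2. Theorem 2 of LLLZ is not proved as stated, because it is false. Its conditions $p^{3/2}/n\to0$ and $qp^{3/2}(p/n)^{2\gamma}\to0$ allow the centered trace to diverge. We prove its conclusion with $p^2$ in place of $p^{3/2}$, and show that this change is necessary. Here, like LLLZ, we quote the central limit theorem for i.i.d. samples.

The tools are classical. The Lipschitz property of $\operatorname{tr}f(YY^{\mathsf T})$ is used for concentration by Guionnet and Zeitouni (2000) and Guntuboyina and Leeb (2009). Its combination with the Poincaré inequality is standard; see Pastur and Shcherbina (2011). The Gaussian computation follows the rank-one method and uniqueness argument of Silverstein and Bai (1995), shortened in the manner of Yaskov (2015a), with a real spectral parameter as in Yaskov (2015b).

Section 2 describes the model. Section 3 proves the limit theorems and their sharpness. Section 4 treats the identity and sphericity tests, and Section 5 concludes.

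**Notations:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The identity matrix is $\mathbb I_p$, and $A+a$ means $A+a\mathbb I$. The empirical spectral distribution (ESD) $F^A$ of a symmetric matrix $A$ gives equal mass to each eigenvalue. The Stieltjes transform of $F$ is $\int(x-z)^{-1}dF(x)$, and $\mathbb C_+$ is the open upper half-plane. Constants $C$ do not depend on $n$.

## 2. Setup and assumptions

Let $B$ be a $q$-dimensional standard Brownian motion for a filtration $(\mathcal F_s)_{0\le s\le1}$. The log-prices follow

$$
X_s=X_0+\int_0^s b_r\,dr+\int_0^s\sigma_r\,dB_r\in\mathbb R^p,
$$

where $b$ and $\sigma$ are progressively measurable and may depend on $B$ in any adapted way. The spot volatility matrix is $c_s=\sigma_s\sigma_s^{\mathsf T}$. The dimensions, and with them the coefficients, vary with $n$.

Fix $t\in[0,1)$ and put $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$. The estimator of $c_t$ is

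$$
\widehat c=\frac nk\sum_{i=\lfloor tn\rfloor+1}^{\lfloor tn\rfloor+k}(\Delta_i^nX)(\Delta_i^nX)^{\mathsf T}.
$$

Throughout, $k=k_n\to\infty$, $k/n\to0$ and $p/k\to\bar p\in(0,\infty)$.

**Assumption 1.** There are constants $\gamma>0$ and $K<\infty$ such that, for all $n,i,j$ and all $s$ in a fixed neighborhood of $t$,

$$
\mathbb E|b_s^{(i)}|^2\le K,\qquad \mathbb E|\sigma_s^{(i,j)}-\sigma_t^{(i,j)}|^2\le K|s-t|^{2\gamma}.
$$

**Remark 1.** These bounds are part of Assumption 1 of LLLZ, in the localized, dimension-free form used in their proofs (see their Remark 1). We use them only to obtain bounds in probability. So it is enough that, for each $\delta>0$, the coefficients agree outside an event of probability $\delta$ with coefficients satisfying Assumption 1. This covers locally bounded coefficients. LLLZ also require $c_s$ to be positive definite, which forces $q\ge p$. Our two theorems do not need this.

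We say that $T_n$ converges in distribution to a possibly random law $\nu$, *conditionally on* $\mathcal F_t$, if $\mathbb E[\phi(T_n)\mid\mathcal F_t]\to\int\phi\,d\nu$ in probability for all bounded Lipschitz $\phi$. This implies tightness and is unaffected by adding $o_P(1)$ to $T_n$. Convergence in probability means the same with or without such conditioning.

## 3. Asymptotic results

The estimation window starts at $t_n=\lfloor tn\rfloor/n\le t$, so its first Brownian increment need not be independent of $\mathcal F_t$. We therefore also use the window shifted by one step. For $\ell\in\{0,1\}$, let $U_\ell$ and $Z_\ell$ be the matrices with columns

$$
\sqrt{n/k}\,\Delta_i^nX\quad\text{and}\quad\sqrt{n/k}\,\Delta_i^nB,\qquad i=\lfloor tn\rfloor+\ell+1,\dots,\lfloor tn\rfloor+\ell+k,
$$

respectively. Then $\widehat c=U_0U_0^{\mathsf T}$. Define

$$
\widetilde c=(\sigma_tZ_1)(\sigma_tZ_1)^{\mathsf T},\qquad \varepsilon_n^2=\frac1n+q\Big(\frac pn\Big)^{2\gamma}.
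$$

Given $\mathcal F_t$, the columns of $\sigma_tZ_1$ are i.i.d. $N(0,c_t/k)$. The following lemma serves for both theorems.

**Lemma 1.** *Let $f\in C^1[0,\infty)$ satisfy $L:=\sup_{x\ge0}2\sqrt x\,|f'(x)|<\infty$, and put $\Phi(Y)=\operatorname{tr}f(YY^{\mathsf T})$ for $p\times k$ matrices $Y$.*

*(a) If $D$ has columns $d_1,\dots,d_k$, then $|\Phi(Y+D)-\Phi(Y)|\le L\sum_j|d_j|$.*

*(b) Under Assumption 1, for $\ell\in\{0,1\}$ and nonrandom times $r\in[t_n,t_n+\ell/n]$,*

$$
\Phi(U_\ell)-\Phi(\sigma_rZ_\ell)=O_P(p\,\varepsilon_n).
$$

*Proof.* (a) With $Y_\theta=Y+\theta D$, we have

$$
\Phi(Y+D)-\Phi(Y)=\int_0^1\operatorname{tr}(D^{\mathsf T}G_\theta)\,d\theta,\qquad G_\theta=2f'(Y_\theta Y_\theta^{\mathsf T})Y_\theta .
$$

For polynomials this is the product rule. It extends to $f$ by uniform approximation of $f$ and $f'$ on a compact interval. The eigenvalues of $G_\theta G_\theta^{\mathsf T}$ have the form $4\lambda f'(\lambda)^2\le L^2$. Hence every column of $G_\theta$ has length at most $L$, which gives (a).

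(b) Each column of $D=U_\ell-\sigma_rZ_\ell$ is $\sqrt{n/k}$ times the integral of $b_s\,ds+(\sigma_s-\sigma_r)\,dB_s$ over a sampling interval lying after $r$. The Cauchy–Schwarz inequality and the Itô isometry give

$$
\mathbb E\|D\|_F^2\le2\sup_s\Big(\frac{\mathbb E|b_s|^2}{n}+\mathbb E\|\sigma_s-\sigma_r\|_F^2\Big)\le Cp\,\varepsilon_n^2, \tag{1}
$$

where $s$ ranges over the window. Now use (a) and $\sum_j|d_j|\le\sqrt k\,\|D\|_F$. $\square$

### 3.1. Empirical spectral distribution (ESD)

We use two elementary facts. First, let $A$ be nonnegative definite, $a>0$, $R=(A+a)^{-1}$ and $R_v=(A+vv^{\mathsf T}+a)^{-1}$. The Sherman–Morrison identity $R-R_v=Rvv^{\mathsf T}R/(1+v^{\mathsf T}Rv)$ gives

$$
v^{\mathsf T}R_vv=\varphi(v^{\mathsf T}Rv),\qquad 0\le\operatorname{tr}R-\operatorname{tr}R_v\le\frac1a,\qquad\text{where }\varphi(x)=\frac{x}{1+x}. \tag{2}
$$

The second fact is the continuity theorem for Stieltjes transforms. Suppose that distributions $F_n$ on $[0,\infty)$ satisfy $\int(x+a)^{-1}dF_n\to u(a)$ for all rational $a>0$, and that $au(a)\to1$ as $a\to\infty$. Then $F_n$ converges weakly to a probability distribution with transform $u$. By passing to almost surely convergent subsequences, the same holds for convergence in probability.

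We begin with the Gaussian case of Silverstein (1995).

**Proposition 1.** *Let $S=VV^{\mathsf T}$, where $V$ has $k$ i.i.d. $N(0,\Sigma_p/k)$ columns and $\Sigma_p$ is nonrandom. Suppose that $p/k\to y\in(0,\infty)$ and that $F^{\Sigma_p}$ converges weakly to a probability distribution $H$. Then $F^S$ converges weakly, in probability, to a probability distribution $F^{y,H}$. For $z\in\mathbb C_+$, its Stieltjes transform $m(z)$ is the unique solution of*

$$
m=\int\frac{dH(\tau)}{\tau(1-y(1+zm))-z} \tag{3}
$$

*for which $\underline m:=-(1-y)/z+ym$ lies in $\mathbb C_+$.*

*Proof.* Diagonalizing $\Sigma_p$, we may write $V^{\mathsf T}V=\sum_{i\le p}\tau_ig_ig_i^{\mathsf T}$, where the $\tau_i$ are its eigenvalues and the $g_i$ are i.i.d. $N(0,\mathbb I_k/k)$. Fix $a>0$. Let $R=(V^{\mathsf T}V+a)^{-1}$, and let $R_i$ be the same inverse with the $i$-th summand omitted. Put $u_n=k^{-1}\operatorname{tr}R$ and $\rho_i=g_i^{\mathsf T}R_ig_i$. Taking the trace of $(V^{\mathsf T}V+a)R=\mathbb I_k$ and using (2), we get

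$$
1=au_n+\frac1k\sum_i\varphi(\tau_i\rho_i).
$$

Given $R_i$, the variable $\rho_i$ has mean $k^{-1}\operatorname{tr}R_i$ and variance $2k^{-2}\operatorname{tr}R_i^2\le2/(a^2k)$. By (2), it follows that $\mathbb E|\rho_i-u_n|\le3/(a\sqrt k)$. So the function $\Psi_n(u)=au+k^{-1}\sum_i\varphi(\tau_iu)$ satisfies

$$
\mathbb E|\Psi_n(u_n)-1|\le\frac pk\int\min\Big(1,\frac{3\tau}{a\sqrt k}\Big)dF^{\Sigma_p}(\tau)\to0 .
$$

Let $u(a)$ be the positive root of $au+y\int\varphi(\tau u)\,dH(\tau)=1$. Since $\Psi_n(u(a))\to1$ and $\Psi_n'\ge a$, we conclude that $u_n\to u(a)$ in probability.

As $u(a)\le1/a$, its equation shows that $au(a)\to1$ when $a\to\infty$. Hence $F^{V^{\mathsf T}V}$ converges. So does $F^S$, because the two matrices have the same nonzero eigenvalues. The transforms $\underline m$ and $m$ of the two limits are related as in the statement. We have $\underline m(-a)=u(a)$, and $\underline m$ avoids $(-\infty,0]$ on $\mathbb C\setminus[0,\infty)$. By analytic continuation, $w=\underline m(z)$ solves

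$$
z=-\frac1w+y\int\frac{\tau}{1+\tau w}\,dH(\tau), \tag{4}
$$

which is (3) after the substitution $w=-(1-y)/z+ym$.

For uniqueness, the imaginary part of (4) shows that $y\int|\varphi(\tau w)|^2dH<1$ for any solution $w\in\mathbb C_+$. Subtracting the equations of two distinct solutions would give $y\int\varphi(\tau w_1)\varphi(\tau w_2)\,dH=1$, contrary to the Cauchy–Schwarz inequality. $\square$

**Theorem 1.** *Suppose that Assumption 1 holds and that*

*(i) $q(p/n)^{2\gamma}\to0$;*

*(ii) almost surely, $F^{c_t}$ converges weakly to a possibly random probability distribution $H_t$.*

*Then, conditionally on $\mathcal F_t$ and in probability, $F^{\widehat c}$ converges weakly to $F^{\bar p,H_t}$, the distribution determined by (3) with $y=\bar p$ and $H=H_t$.*

*Proof.* Fix $a>0$ and take $f(x)=1/(x+a)$. The matrices $U_0$ and $U_1$ share $k-1$ columns, so $|\Phi(U_0)-\Phi(U_1)|\le1/a$ by (2). Lemma 1(b) with $\ell=1$ and $r=t$ then gives

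$$
\int\frac{dF^{\widehat c}(x)}{x+a}-\int\frac{dF^{\widetilde c}(x)}{x+a}=O_P\Big(\frac1p+\varepsilon_n\Big)=o_P(1).
$$

By Proposition 1, applied given $\mathcal F_t$, the second integral tends in probability to $\int(x+a)^{-1}dF^{\bar p,H_t}$. The continuity theorem finishes the proof. $\square$

**Remark 2.** Since $q(p/n)^{2\gamma}\le\big(q(p/n)^\gamma\big)^2$, this contains Theorem 1 of LLLZ. For $q=p$ and $\gamma=1/2$, the admissible dimension grows from $o(n^{1/3})$ to $o(n^{1/2})$. The gain arises because the Lévy-distance inequality carries a factor $\operatorname{tr}(\widehat c+\widetilde c)$, and Lemma 1 does not.

### 3.2. Linear spectral statistics (LSS)

For the second-order result we quote the i.i.d. theory. Part (a) below is the real Gaussian case of Theorem 1.1 of Bai and Silverstein (2004). Part (b) follows from the limits of the extreme Wishart eigenvalues (Geman (1980), Silverstein (1985)).

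**Proposition 2.** *In Proposition 1, assume also that $\sup_p\|\Sigma_p\|<\infty$, and let*

$$
\mathcal I=\Big[\liminf_p\lambda_{\min}(\Sigma_p)\,\mathbf 1_{\{y<1\}}(1-\sqrt y)^2,\ \limsup_p\lambda_{\max}(\Sigma_p)\,(1+\sqrt y)^2\Big].
$$

*(a) If $f_1,\dots,f_N$ are functions on $\mathbb R$ that are analytic on an open interval containing $\mathcal I$, then $\big(\operatorname{tr}f_j(S)-p\int f_j\,dF^{p/k,F^{\Sigma_p}}\big)_{j\le N}$ converges in distribution to a Gaussian vector $(\xi_{f_j})_{j\le N}$ with*

$$
\mathbb E\xi_f=-\frac1{2\pi i}\oint f(z)\frac{y\int\underline m^3\tau^2(1+\tau\underline m)^{-3}dH(\tau)}{\big(1-y\int\underline m^2\tau^2(1+\tau\underline m)^{-2}dH(\tau)\big)^2}\,dz, \tag{5}
$$

$$
\operatorname{Cov}(\xi_f,\xi_g)=-\frac1{2\pi^2}\oint\!\!\oint\frac{f(z_1)g(z_2)\,\underline m'(z_1)\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}\,dz_1dz_2 . \tag{6}
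$$

*The contours are positively oriented, enclose the support of $F^{y,H}$, and are disjoint in (6).*

*(b) Any open interval containing $\mathcal I$ contains all eigenvalues of $S$ with probability tending to one.*

Write $\mathcal I_t$ for the interval $\mathcal I$ with $\Sigma_p=c_t$ and $y=\bar p$.

**Theorem 2.** *Suppose that Assumption 1 holds and that*

*(i) $p^2/n\to0$ and $qp^2(p/n)^{2\gamma}\to0$;*

*(ii) almost surely, $\sup_p\|c_t\|<\infty$ and $F^{c_t}$ converges weakly to a probability distribution $H_t$.*

*Let $f_1,\dots,f_N$ be functions on $\mathbb R$ that are, almost surely, analytic on an open interval containing $\mathcal I_t$. Then*

$$
\Big(\operatorname{tr}f_j(\widehat c)-p\int f_j\,dF^{p/k,F^{c_t}}\Big)_{j\le N}
$$

*is tight and converges in distribution, conditionally on $\mathcal F_t$, to the Gaussian vector given by (5) and (6) with $y=\bar p$ and $H=H_t$.*

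*Proof.* Proposition 2 applies to $\widetilde c$ given $\mathcal F_t$. It therefore suffices to prove, for each $f=f_j$, that

$$
\operatorname{tr}f(\widehat c)-\operatorname{tr}f(\widetilde c)=o_P(1). \tag{7}
$$

We first prove (7) for every compactly supported $C^1$ function $f$. Condition (i) says that $p\varepsilon_n\to0$. By Lemma 1(b) with $(\ell,r)=(0,t_n)$, $(1,t_n)$ and $(1,t)$, the left side of (7) equals $\eta+o_P(1)$, where

$$
\eta=\Phi(\sigma_{t_n}Z_0)-\Phi(\sigma_{t_n}Z_1).
$$

Condition on $\mathcal F_{t_n}$ and on the $k-1$ columns common to $Z_0$ and $Z_1$. Since $\Phi$ ignores the order of columns, $\eta$ is then the difference of the values of one function at two independent $N(0,\mathbb I_q/k)$ vectors. By Lemma 1(a), that function is $L\|\sigma_{t_n}\|$-Lipschitz. The Gaussian Poincaré inequality states that a $1$-Lipschitz function of a standard normal vector has variance at most one. Thus

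$$
\mathbb E[\eta^2\mid\mathcal F_{t_n}]\le2L^2\|\sigma_{t_n}\|^2/k .
$$

Since $\|\sigma_{t_n}\|\le\|c_t\|^{1/2}+\|\sigma_{t_n}-\sigma_t\|_F=O_P(1)$, we get $\eta=o_P(1)$.

Now let $f=f_j$. By splitting the sample space into countably many $\mathcal F_t$-events, we may assume that $\mathcal I_t\subset(\alpha,\beta)$ for fixed rationals $\alpha,\beta$, with $f$ analytic on an open interval $J\supset[\alpha,\beta]$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[\alpha,\beta]$ and has compact support in $J$.

With probability tending to one, $\operatorname{tr}\chi(\widetilde c)=p$ by Proposition 2(b), and hence $\operatorname{tr}\chi(\widehat c)>p-1$ by (7) for $\chi$. On this event, both spectra lie in the support of $\chi$. There $f$ agrees with a compactly supported $C^1$ function, so (7) holds for $f$. $\square$

**Remark 3.** LLLZ state this theorem under the conditions

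$$
q/n\to0,\qquad p^{3/2}/n\to0,\qquad qp^{3/2}(p/n)^{2\gamma}\to0. \tag{8}
$$

Their proof bounds the Euclidean distance between the singular values of two matrices $U,V$ by $\|U-V\|_F^2$. The inequality they cite gives $\|U-V\|_F$, and restoring the square root leads to condition (i). The next subsection shows that no other proof can recover (8).

### 3.3. Sharpness of the growth conditions

**Proposition 3.** *Let $t=0$, and let $p,q,k$ be any sequences as in Section 2 with $q\ge p$. There are models with bounded, continuous, adapted coefficients, satisfying Assumption 1 at all times, with $c_0=\mathbb I_p$ and all eigenvalues of every $c_s$ in $[1,4]$, that have the following properties.*

*(a) For $0<\gamma\le1$, there is one with zero drift and deterministic volatility in which the conclusion of Theorem 1 fails unless $q(p/n)^{2\gamma}\to0$, and that of Theorem 2 fails unless $qp^2(p/n)^{2\gamma}\to0$.*

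*(b) There is one with constant volatility in which the conclusion of Theorem 2 fails unless $p^2/n\to0$.*

*Proof.* For $f(x)=x$, the statistic in Theorem 2 is $T_n=\operatorname{tr}\widehat c-p$. Its asserted limit is that of $\chi^2_{pk}/k-p$, namely $N(0,2\bar p)$. In both models below, $\operatorname{Var}T_n$ is bounded. Convergence to this limit would then make $T_n$ bounded in $L^2$, and so force $\mathbb ET_n\to0$.

(a) The $p\times q$ discrete sine matrix, $Q^{(i,j)}=\sqrt{2/(q+1)}\,\sin\big(\pi ij/(q+1)\big)$, satisfies $QQ^{\mathsf T}=\mathbb I_p$. Set

$$
b_s=0,\qquad\sigma_s=(1+\psi(s))\,Q,\qquad\psi(s)=\min(1,\sqrt q\,s^\gamma).
$$

Then $|\sigma_s^{(i,j)}-\sigma_r^{(i,j)}|\le\sqrt2\,|s-r|^\gamma$ and $c_s=(1+\psi(s))^2\mathbb I_p$. The entries of $U_0$ are independent centered normal variables of variance at most $4/k$, so $\operatorname{Var}T_n\le32p/k$. With $h=k/n$, concavity of $\psi$ gives

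$$
\mathbb ET_n=\frac ph\int_0^h(2\psi+\psi^2)\,ds\ \ge\ p\,\psi(h)=p\min(1,\sqrt q\,h^\gamma). \tag{9}
$$

This proves the claim about Theorem 2.

Moreover, $\widehat c$ is at most four times a Wishart matrix with $\Sigma_p=\mathbb I_p$. By Proposition 2(b), its spectrum stays in a fixed bounded interval with probability tending to one. The conclusion of Theorem 1 would therefore imply $T_n/p\to0$ in probability. By (9) and the variance bound, this requires $\sqrt q\,h^\gamma\to0$.

(b) Take $\sigma_s=(\mathbb I_p,0)$. For $s=(j+u)/n$, with $j$ an integer and $0\le u\le1$, set

$$
b_s^{(i)}=(1-u)\tanh\big(\sqrt n\,(B_s^{(i)}-B_{j/n}^{(i)})\big).
$$

This drift is adapted, continuous and bounded by one. The variables $\sqrt n\,\Delta_j^nX^{(i)}$ are i.i.d. copies of $\beta_1+n^{-1/2}\zeta$, where $\beta$ is a standard Brownian motion and $\zeta=\int_0^1(1-u)\tanh(\beta_u)\,du$. Hence $\operatorname{Var}T_n\le Cp/k$, and

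$$
\mathbb ET_n\ge\frac{2p}{\sqrt n}\,\mathbb E[\beta_1\zeta]=\frac{2p}{\sqrt n}\int_0^1(1-u)\,\mathbb E[\beta_u\tanh\beta_u]\,du .
$$

The integral is a positive constant, which proves the claim. $\square$

We draw four conclusions.

1. **Theorem 2 of LLLZ is false as stated.** In model (a), take $\gamma=1/2$ and $p=q=k=\lfloor n^{4/15}\rfloor$. All their hypotheses hold, since the last quantity in (8) is $p^{7/2}/n\sim n^{-1/15}$. Yet (9) gives $\mathbb ET_n\ge p^2/\sqrt n\sim n^{1/30}$, while $\operatorname{Var}T_n\le32$. Thus $T_n\to\infty$ in probability, and even tightness fails.
2. The failure persists if the entries of $\sigma$ may not depend on $p$. Place square copies of model (a), of sizes $1,2,4,\dots$, along the diagonal of an infinite array. Let $p=q=k$ be the largest number of the form $2^j-1$ not exceeding $n^{4/15}$. Every block makes a nonnegative contribution to $\mathbb ET_n$, and the last contributes at least a constant times $n^{1/30}$.
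3. For $0<\gamma\le1$, condition (i) of each of our theorems is necessary and sufficient for its conclusion to hold over the whole class of models. An exponent $\gamma>1$, imposed at all times, forces constant volatility.
4. Conditions (8) do suffice if $\gamma\le1$, $q\ge p$ and only $O(q\sqrt p)$ entries of $\sigma$ vary in time, as in diagonal models. In that case (1) holds with $\varepsilon_n^2=1/n+qp^{-1/2}(p/n)^{2\gamma}$. Also $(p^2/n)^2\le qp^{3/2}(p/n)^{2\gamma}$ for large $n$. So $p\varepsilon_n\to0$, and the proof of Theorem 2 applies unchanged.

## 4. Application

Put $\mu_j=p^{-1}\operatorname{tr}(\widehat c^{\,j})$. LLLZ test the identity hypothesis $c_t=\mathbb I_p$ with

$$
\widehat L_n=\operatorname{tr}\widehat c-\log\det\widehat c-p\quad(\text{for }\bar p<1),\qquad
\widehat W_n=\mu_2-2\mu_1+1+\frac pk(1-\mu_1^2).
$$

They test the sphericity hypothesis, that $c_t=\kappa\mathbb I_p$ for some $\kappa>0$, with $\widehat M_n=\mu_2/\mu_1^2-1$.

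**Corollary 1.** *Under the conditions of Theorem 2 and the respective null hypothesis, each of $\widehat L_n$, $k\widehat W_n$ and $k\widehat M_n$ changes by $o_P(1)$ when $\widehat c$ is replaced by $\widetilde c$.*

*Proof.* For $\widehat L_n$, apply (7) to $f(x)=x-\log x-1$. Applied to $x$ and $x^2$, (7) shows that $\mu_1$ and $\mu_2$ change by $o_P(1/p)$. By Theorem 2, both converge in probability to positive limits. Near these limits, $\widehat W_n$ and $\widehat M_n$ are Lipschitz in $(\mu_1,\mu_2)$, uniformly in $n$. $\square$

The Gaussian-sample null limits of Bai et al. (2009) and Ledoit and Wolf (2002) therefore carry over to the three tests, under condition (i) of Theorem 2.

## 5. Conclusion and future work

One gradient bound and one use of the Itô isometry compare the realized spot volatility matrix with a Wishart matrix, to within $O_P(p\varepsilon_n)$ on each linear spectral statistic, apart from one boundary increment. The Marčenko–Pastur law follows when $\varepsilon_n\to0$, and the central limit theorem when $p\varepsilon_n\to0$. Neither condition can be weakened in general.

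Our counterexamples concern the trace. They do not decide whether the three particular statistics of Section 4 tolerate faster growth of the dimension. Jumps and microstructure noise also remain to be treated.
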